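# The Exact Privacy–Utility Frontier of Noisy Gradient Methods in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Most private training adds Gaussian noise to sums of per-example gradients. When the sample size and the dimension are proportional, the risks of several such algorithms are known precisely, but the best achievable risk is known only up to constant factors. We determine it exactly for least squares and other generalized linear models with Gaussian features. The optimum is taken over all methods that release their whole trajectory within a given privacy budget and satisfy a regularity condition. The number of steps, the model size and the computation are unrestricted. The optimal risk is the value of a dimension-free control problem for a single record, and a private message passing algorithm approaches it in linear time. We also show that Poisson subsampling with a fixed schedule cannot improve on this frontier.

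## 1 Introduction

A user of differentially private gradient descent must choose a loss, a model, step sizes, batches, a clipping rule and a noise schedule. Each choice changes the privacy–utility tradeoff. When the sample size $n$ is proportional to the dimension $d$, the risk is of constant order, so bounds with unspecified constants cannot rank these choices.

This has motivated exact analyses. Lin, Kolaczyk, Smith and Paquette (2025) derive the risk trajectory of noisy SGD on least squares and study its privacy through a diffusion surrogate. Such results evaluate one algorithm at a time. They leave open what the best tradeoff is and which algorithm attains it.

We answer both questions for noisy gradient methods whose trajectory is released. Our contributions are as follows.

- **Exact frontier** (Section 3): With $n/d\to\kappa$ and privacy budget $\mu$, the optimal risk is $1/(1+S(\kappa,\mu))$, where $S$ is the value of a scalar control problem. For least squares this holds for all $\kappa$ and $\mu$.
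- **Optimal algorithm** (Section 3): A message passing algorithm with a worst-case privacy guarantee comes arbitrarily close to the frontier in time $O(nd)$.
- **Explicit limits** (Section 4.1): For least squares the risk is at least $e^{-\kappa^2\mu^2}$, however small the label noise. For phase retrieval, no method in the class beats the zero estimator.
- **Subsampling** (Section 4.2): DP-SGD with a fixed sampling rate and number of steps, certified by the moments accountant, obeys the same lower bound.

We do not treat privacy amplification from hidden iterates. In particular, the unclipped one-pass algorithm of Lin et al. has unbounded trajectory budget and lies outside our class.

### 1.1 Related Work

On the utility side, Cai et al. (2021) study minimax rates for private regression. In the proportional regime, Dwork et al. (2024) compute the error of output perturbation, objective perturbation and a bounded number of noisy gradient steps. Bombari et al. (2025) analyze clipped one-pass descent and prove minimax optimality up to constants. Sakata and Tanzawa (2026) analyze perturbed LASSO estimators through approximate message passing (AMP).

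The closest optimality results are non-private. Celentano et al. (2020) and Montanari and Wu (2022) show that Bayes AMP is optimal among first-order methods with a bounded number of matrix–vector products. Here the number of queries is unbounded, and each record must divide a finite budget over time. Our algorithm builds on generalized AMP (Rangan, 2011). Stochastic control was used to optimize over AMP algorithms by El Alaoui et al. (2021). Our lower bound isolates both records and coordinates, in the spirit of the cavity method and of El Karoui et al. (2013).

On the privacy side, our budget is the individual accounting rule of Feldman and Zrnic (2021). It covers ordinary composition and correlated-noise methods such as DP-FTRL (Kairouz et al., 2021).

## 2 Background

Two datasets are *neighboring* if one is obtained from the other by replacing a record with a null record, which contributes zero to every sum. Allowing arbitrary replacement doubles $\mu$ below.

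**Definition 1** (Mironov, 2017). An algorithm is $(\alpha,\epsilon)$-Rényi differentially private (RDP) if the order-$\alpha$ Rényi divergence between its output laws on any two neighboring datasets is at most $\epsilon$.

**Problem Setup.** Let $\theta\sim\mathcal N(0,\mathrm{Id}/d)$. Given $\theta$, the records $z_i=(i,x_i,y_i)$ are independent, with $x_i\sim\mathcal N(0,\mathrm{Id}_d)$ and $y_i\sim p(\cdot\mid x_i\cdot\theta)$. We let $n/d\to\kappa\in(0,\infty)$. The *risk* is $\mathbb E|\hat\theta-\theta|^2$. For least squares, $y_i=x_i\cdot\theta+\mathcal N(0,\sigma^2)$ with $\sigma>0$, and the risk is twice the excess population loss.

**Assumption 1.** The function $p(y\mid u)$ is a positive density with respect to a probability measure $\nu$ on a closed subset of $\mathbb R$. Write $\ell(y,u)=\partial_u\log p(y\mid u)$. The functions $p,\ell,\partial_u\ell$ are continuous, and
$$p\le C(1+|u|)^C,\qquad |\ell|+|\partial_u\ell|\le C(1+|u|+|y|)^C.$$
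Each moment of $y$ given $u$ grows polynomially in $u$.

This covers least squares and noisy phase retrieval (take $\nu$ Cauchy), as well as logistic and probit regression.

**Definition 2.** A *noisy gradient method* observes
$$V_t=\sum_{i=1}^n\varphi_t(z_i)+B_t,\qquad t=1,\dots,N,$$
where the $B_t$ are independent standard Gaussians. Each real function $\varphi_t$ may depend on $V_1,\dots,V_{t-1}$ and on internal randomness. The number $N$ may depend on $d$ arbitrarily, and $\hat\theta$ is any function of the transcript $V$ and the internal randomness. Write $\varphi=(\varphi_t)_{t\le N}$. The method has *budget* $\mu$ if $|\varphi(z)|\le\mu$ for every record and every transcript.

A gradient step is a group of such queries, one per parameter. The dependence on $i$ encodes batches.

Suppose that two datasets give sums differing by $\delta_t$, where always $\sum_t\delta_t^2\le c^2$. The exponential martingale shows that the likelihood ratio $\mathrm{LR}$ of their transcripts satisfies
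$$\mathbb E\,\mathrm{LR}^\alpha=\mathbb E\,e^{\alpha\sum\delta_tB_t-\frac\alpha2\sum\delta_t^2}\le e^{\alpha(\alpha-1)c^2/2}.\tag{1}$$
Budget $\mu$ therefore makes the whole transcript $(\alpha,\alpha\mu^2/2)$-RDP for every $\alpha>1$, on all datasets.

Let $Q$ be the law of a record with independent $i\sim\mathrm{Unif}[n]$, $x\sim\mathcal N(0,\mathrm{Id})$ and $y\sim\nu$. Gradients below are taken in $x$.

**Assumption 2** (regularity). The map $\varphi$ is locally Lipschitz in $x$, and the following hold uniformly over transcripts and internal randomness.

1. $\|\nabla\varphi(z)\|_F^2\le\Lambda$, with $\Lambda$ independent of $d$.
2. For each fixed $K$, $d\,\mathbb E\|\nabla\varphi(z)H-G(z)\|_F^2\to0$. Here $z\sim Q$, $H$ is a uniformly random $d\times K$ matrix with orthonormal columns, and $G(z)$ is the average of $\nabla\varphi(z)H$ over the Gaussian coordinates $H^\top x$.

By the Poincaré inequality, the second condition holds if $\sum_t(\|\nabla^2\varphi_t\|_F^2+(\operatorname{tr}\nabla^2\varphi_t)^2)=o(d)$. One may first multiply the queries by a smooth cutoff of $|x|^2/d$ around $1$, since this changes the run with probability $o(1)$.

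For example, vector queries $c_t\chi_t(z)x/\sqrt d$ are regular if $\sum_tc_t^2$ is bounded and $\chi_t$, $|\nabla\chi_t|$, $\|\nabla^2\chi_t\|_F$ and $\operatorname{tr}\nabla^2\chi_t$ are uniformly bounded. This includes the normalized first-layer gradients of two-layer networks of any width, given bounded derivatives, bounded neurons and $\ell_1$-bounded output weights. Least squares gradients at bounded iterates, divided by $\sqrt d$ and clipped at a constant level, are also regular.

## 3 Scalar Limit: A Control Problem for One Record

Let $X\sim\mathcal N(0,1)$, $Y\sim p(\cdot\mid X)$ and $g=\ell(Y,X)$. Let $W_s$ be $sX$ plus an independent standard Brownian motion, and let $\omega$ be an independent uniform seed. Put $\mathcal G_s=\sigma(Y,\omega,(W_r)_{r\le s})$.

**Definition 3.** A *plan* consists of times $0\le s_1\le\dots\le s_J$ and $\mathcal G_{s_j}$-measurable random vectors $\Psi_j$ with $\sum_j|\Psi_j|^2\le\mu^2$ almost surely. Let $\Psi_{\le j}$ stack the first $j$ vectors. Set $I_0=0$ and
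$$b_j=\mathbb E[g\Psi_{\le j}],\qquad M_j=\mathbb E[\Psi_{\le j}\Psi_{\le j}^\top],\qquad I_j=\kappa^2\,b_j^\top(\mathrm{Id}+\kappa M_j)^{-1}b_j.\tag{2}$$
The plan is *$\varepsilon$-feasible* if $s_j\le I_{j-1}+\varepsilon$ for all $j$. Let $S_\varepsilon$ be the supremum of $I_J$ over $\varepsilon$-feasible plans, and put
$$S(\kappa,\mu)=S_0,\qquad S_+(\kappa,\mu)=\lim_{\varepsilon\downarrow0}S_\varepsilon.$$

Here $X$ stands for $x_i\cdot\theta$, and $W$ for what the releases tell record $i$ about it. In round $j$ the record contributes $x_i\Psi_j^\top/\sqrt d$. In (2), $\kappa b_j$ is the signal, $\kappa M_j$ is the sampling noise and $\mathrm{Id}$ is the privacy noise. Thus $I_j$ is the signal-to-noise ratio after $j$ rounds. Feasibility says that a record uses only information already released.

**Theorem 3.1 (Exact Frontier).** *Let Assumption 1 hold.*

*(a) Every regular sequence of noisy gradient methods with budget $\mu$ satisfies*
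$$\liminf_{d\to\infty}\mathbb E|\hat\theta-\theta|^2\ge\frac1{1+S_+(\kappa,\mu)}.$$

*(b) For every $\varepsilon>0$, a regular method with budget $\mu$ and running time $O(nd)$ satisfies*
$$\limsup_{d\to\infty}\mathbb E|\hat\theta-\theta|^2\le\frac1{1+S(\kappa,\mu)}+\varepsilon.$$

*(c) For least squares, $S_+=S$ for all $\kappa,\mu$. For every $p$ and $\mu$, $S_+=S$ for all but countably many $\kappa$.*

The frontier does not depend on $\Lambda$. The method in (b) starts from a plan in which each $\Psi_j=\psi_j(Y,\omega,(W_r)_r)$ is a smooth function of finitely many times $r\le I_{j-1}$. Expectations in the algorithm refer to this plan.

**Algorithm 1 (Private AMP).** Set $v_0=0$ and draw independent seeds $\omega_i$. For $j=1,\dots,J$:

1. Each record computes $\Psi_{ij}=\psi_j(y_i,\omega_i,(w_{ir})_r)$.
2. With $B_j$ a standard Gaussian matrix, release
$$Z_j=d^{-1/2}\sum_ix_i\Psi_{ij}^\top+B_j-\kappa\sum_rv_r\,\mathbb E[\partial_r\psi_j]^\top.$$
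3. Set $v_{I_j}=\kappa[Z_1,\dots,Z_j](\mathrm{Id}+\kappa M_j)^{-1}b_j$. At the required times $r\in(I_{j-1},I_j)$, draw $v_r$ from a Brownian bridge between $v_{I_{j-1}}$ and $v_{I_j}$. Thus $v_r=\sum_{l\le j}Z_lc_{rl}+\zeta_r$, with deterministic $c_{rl}$ and bridge noise $\zeta_r$.
4. For the new times, each record sets $w_{ir}=x_i\cdot v_r/\sqrt d-\sum_{l\le j}\Psi_{il}\cdot c_{rl}$.

Return $\hat\theta=v_{I_J}/(\sqrt d\,(1+I_J))$.

## 4 Privacy–Utility Tradeoffs

### 4.1 Statistical Risk

We have no closed form for $S$, but the control problem yields explicit consequences. Put $g_s=\mathbb E[g\mid\mathcal G_s]$ and $f(s)=\mathbb Eg_s^2$.

**Corollary 4.1.** *(a) For least squares, the optimal risk $R=1/(1+S)$ satisfies*
$$\frac2\pi\cdot\frac{\kappa^2\mu^2}{1+\kappa\mu^2}\le\sigma^2\Big(\frac1R-1\Big)+\log\frac1R\le\kappa^2\mu^2.$$

*(b) If $\mathbb E[X\mid Y]=0$, as in phase retrieval, the optimal risk is $1$ for all $\kappa,\mu$.*

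*(c) As $\mu\to\infty$, $S$ increases to $s_*=\min\{s\ge0:\kappa f(s)\le s\}$, the fixed point of non-private Bayes AMP.*

For example, with $n=2d$ and $\mu=1/2$, the optimal least squares risk is at least $1/e$ for every $\sigma$. Ordinary least squares has limiting risk $\sigma^2$ at this sample size.

### 4.2 Privacy Loss under Subsampling

Consider DP-SGD with $J$ steps, sampling rate $q$ and noise multiplier $\sigma_0$. Step $j$ releases $\sum_i\iota_{ij}\varphi_j^\circ(x_i,y_i)$ plus standard Gaussian noise. The masks $\iota_{ij}$ are independent Bernoulli$(q)$ variables. The vector query $\varphi_j^\circ$ is chosen from earlier releases and has norm at most $1/\sigma_0$. Subsampling can make the certified privacy loss much smaller than the budget $\sqrt J/\sigma_0$ suggests.

**Theorem 4.2 (Poisson Subsampling).** *Fix $J,q,\sigma_0$ and put $\mu=q\sqrt J/\sigma_0$. At every integer order $\alpha\ge2$, the moments accountant (Abadi et al., 2016) reports a Rényi loss of at least $\alpha\mu^2/2$. If the queries are regular, every estimator computed from the releases has asymptotic risk at least $1/(1+S_+(\kappa,\mu))$.*

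## 5 Discussion

Theorem 3.1 gives an exact benchmark for all regular choices of loss, model, optimizer and clipping rule at once. The restriction to noisy sums matters. Once $n/d$ exceeds a constant depending on $\epsilon$, the $(\epsilon,\delta)$-private estimator of Liu et al. (2022) has error $O(\sigma)$ with high probability. Corollary 4.1(a) rules this out for our class as $\sigma\to0$.

The exact frontier over all private algorithms, or over last-iterate releases, remains open. Other open directions are anisotropic features, sampling schedules that vary with $d$, and the removal of Assumption 2, which excludes ReLU gradients.

## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang (2016). Deep learning with differential privacy. *CCS*.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
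- Bombari, Luo, Seroussi, Mondelli (2025). High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
- Cai, Wang, Zhang (2021). The cost of privacy. *Ann. Statist.*
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. *COLT*.
- Dwork, Tankala, Zhang (2024). Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.
- El Alaoui, Montanari, Sellke (2021). Optimization of mean-field spin glasses. *Ann. Probab.*
- El Karoui, Bean, Bickel, Lim, Yu (2013). On robust regression with high-dimensional predictors. *PNAS*.
- Feldman, Zrnic (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- Javanmard, Montanari (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*.
- Kairouz, McMahan, Song, Thakkar, Thakurta, Xu (2021). Practical and private (deep) learning without sampling or shuffling. *ICML*.
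- Lin, Kolaczyk, Smith, Paquette (2025). High-dimensional privacy-utility dynamics of noisy stochastic gradient descent on least squares. arXiv:2510.16687.
- Liu, Kong, Oh (2022). Differential privacy and robust statistics in high dimensions. *COLT*.
- Mironov (2017). Rényi differential privacy. *CSF*.
- Montanari, Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
- Rangan (2011). Generalized approximate message passing for estimation with random linear mixing. *ISIT*.
- Sakata, Tanzawa (2026). Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227.

# Supplementary Material: Technical Proofs

For $A\succeq0$, put $F(A)=\mathrm{Id}-(\mathrm{Id}+A)^{-1}$. This map is operator monotone. By the resolvent identity, the rank, operator norm and Frobenius norm of $F(A)-F(A')$ are at most those of $A-A'$.

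## A Proofs for Section 3

Sections A.1–A.5 prove part (a). We reveal everything except $K$ directions of $\theta$ and of the features. The transcript then becomes a linear Gaussian observation of those directions. By including the features of a few records among the hidden directions, we learn what these records can know about their own values of $x_i\cdot\theta$. Their empirical law produces a plan.

The assumptions are uniform in the method's internal randomness, so we fix that randomness throughout.

### A.1 Tagged records

Fix $k$. Under $\mathbb P$, run the method and independently *tag* $k$ distinct uniform indices. Under $\mathbb P_0$, do the same, and afterwards overwrite the tagged features and labels by fresh draws from $\mathcal N(0,\mathrm{Id})\otimes\nu$. Under $\mathbb P_0$ the tagged records are independent of $V$, and their law is at most $2Q^{\otimes k}$ for large $n$.

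**Lemma A.1.** *Every nonnegative function $h$ of $\theta$, the data, the tags, $V$ and independent auxiliary variables satisfies $\mathbb Eh\le C_k(\mathbb E_0h^2)^{1/2}$.*

*Proof.* Retain the overwritten records as extra variables. Weight $\mathbb P_0$ by $\prod_{\rm tagged}p(y_i\mid x_i\cdot\theta)$ and by the likelihood ratio of $V$ under the new dataset against the old one. This gives $\mathbb P$. The first weight has bounded second moment by Assumption 1. The second has conditional second moment at most $e^{4k^2\mu^2}$ by (1). Apply Cauchy–Schwarz. ∎

### A.2 Compressing the queries

**Lemma A.2.** *For each $\eta>0$ there is $m=m(\eta,\mu,\Lambda)$ with the following property. Suppose $|\varphi|\le\mu$ and $\|\nabla\varphi\|_F^2\le\Lambda$. Then there are an orthogonal projection $\Pi$ of rank at most $m$ and an $\mathbb R^m$-valued function $\Psi$, with $|\Psi|\le|\varphi|$ pointwise, such that $D=(\mathrm{Id}-\Pi)\nabla\varphi$ satisfies*
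$$\mathbb E_{Q\otimes Q}\big(\langle D(z),D(z')\rangle-\Psi(z)\cdot\Psi(z')\big)^2\le\eta.$$

*Proof.* All expectations are under $Q$. Let $\Pi$ project onto the eigenvectors of $\mathbb E[\varphi\varphi^\top+\nabla\varphi\nabla\varphi^\top]$ with eigenvalue above $\delta$. Its rank is at most $(\mu^2+\Lambda)/\delta$. With $\bar\varphi=(\mathrm{Id}-\Pi)\varphi$,
$$\mathbb E[\bar\varphi\bar\varphi^\top+DD^\top]\preceq\delta\,\mathrm{Id}.\tag{3}$$

View $\mathbb E[D\otimes D]$ as an operator on matrices. Let $\rho_1,\dots,\rho_r$ be its orthonormal eigenvectors with eigenvalues $\lambda_l>\eta_1$, so that $r\le\Lambda/\eta_1$. Put $a_l(z)=\langle\rho_l,D(z)\rangle$. Then
$$\mathbb E\big(\langle D(z),D(z')\rangle-a(z)\cdot a(z')\big)^2\le\eta_1\Lambda,$$
because the left side is the sum of the squares of the remaining eigenvalues.

We now show that $a$ nearly respects the pointwise bound. Since $\rho_l=\lambda_l^{-1}\mathbb E[a_lD]$ and $\mathbb Ea_l^2=\lambda_l$, (3) gives $\|\rho_l\|_{\rm op}^2\le\delta/\eta_1$. Hence the Gram matrix $\Omega$ of $\rho_1x,\dots,\rho_rx$ satisfies $\mathbb E\|\Omega-\mathrm{Id}\|_F^2\le2r^2\delta/\eta_1$.

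Put $\tilde a_l=\langle\rho_lx,\bar\varphi\rangle$. Then $|\tilde a|\le(1+\|\Omega-\mathrm{Id}\|_F)|\varphi|$. Apply the Gaussian divergence inequality
$$\mathbb E(x\cdot v-\operatorname{div}v)^2\le\mathbb E|v|^2+\mathbb E\|\nabla v\|_F^2$$
to $v=\rho_l^\top\bar\varphi$. Together with (3), it gives $\mathbb E(\tilde a_l-a_l)^2\le\delta$.

Let $\Psi(z)$ be the projection of $a(z)$ onto the ball of radius $|\varphi(z)|$. We obtain
$$\mathbb E|\Psi-a|^2\le2r\delta+4\mu^2r^2\delta/\eta_1.$$
Both $|\Psi|^2$ and $|a|^2$ are at most $\Lambda$. Choose $\eta_1$ small, then $\delta$ small, and pad $\Psi$ with zeros. ∎

Fix an integer $J$. Replace each query by $J$ copies scaled by $J^{-1/2}$. This preserves the budget and regularity, and the original answers can be recovered. Cut the queries into $J$ consecutive, possibly empty, blocks $\varphi^{(j)}$, each with $\mathbb E_Q|\varphi^{(j)}|^2\le2\mu^2/J$. Cutting when the cumulative mass first reaches each multiple of $\mu^2/J$ makes the endpoints $\tau_j$ stopping times, with $\tau_J=N$.

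Apply Lemma A.2 to block $j$, choosing eigenvectors measurably. This gives $\Pi_j,D_j,\Psi_j$, all determined by $V_{\le\tau_j}$. Put $X_i=x_i\cdot\theta$, $\mathbf g=(\ell(y_i,X_i))_{i\le n}$ and $\gamma=|\mathbf g|^2/d$. The moments of $\gamma$ are bounded. Define the $n\times n$ matrices
$$\mathsf K_j=\tfrac1d\big(\langle D_{\le j}(z_i),D_{\le j}(z_l)\rangle\big)_{il},\qquad\mathsf L_j=\tfrac1d\big(\Psi_{\le j}(z_i)\cdot\Psi_{\le j}(z_l)\big)_{il},$$
and set
$$\hat I_j=\mathbf g^\top F(\mathsf L_j)\mathbf g/d,\qquad\Delta=\gamma\max_j\|\mathsf K_j-\mathsf L_j\|_F.$$
By the Woodbury identity, $\hat I_j$ is (2) with empirical moments and with $n/d$ in place of $\kappa$.

Let $m_j=n^{-1}\sum_i|\varphi^{(j)}(z_i)|^2$. Then $\hat I_j-\hat I_{j-1}\le\gamma m_jn/d$. Lemma A.1 with two tags gives
$$\mathbb E\sum_jm_j^2\le CJ^{-1/2}+o(1),\qquad\mathbb E\|\mathsf K_j-\mathsf L_j\|_F^2\le CJ\sqrt\eta+o(1).$$
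Given $\varepsilon>0$, we can therefore fix $J$ and then $\eta$ so that, for large $d$,
$$\mathcal E=\{\Delta\le\varepsilon,\ \max_j(\hat I_j-\hat I_{j-1})\le\varepsilon\}\quad\text{has probability at least }1-\varepsilon.\tag{4}$$
From now on constants may depend on $J$ and $\eta$.

### A.3 Linearization in hidden directions

Tag $k\ge0$ records and fix $K>k$. Let $H$ be the Gram–Schmidt frame of the tagged features followed by $K-k$ independent Gaussian vectors. Put $\beta=\sqrt d\,H^\top\theta$, and let $\perp$ denote projection off the range of $H$. In Sections A.3 and A.4, the indices $i,l$ run over untagged records.

Write $x_i=x_i^\perp+H\xi_i$ and
$$\varphi(z_i)=\bar\varphi_i+G_i\xi_i+r_i(\xi_i).$$
Here $\bar\varphi_i$ and $G_i$ are the averages of $\varphi$ and $\nabla\varphi\,H$ over $\xi_i\sim\mathcal N(0,\mathrm{Id}_K)$, with the function $\varphi$ held fixed. Let $e_i$ be the same average of $|r_i|^2$. We claim that
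$$\mathbb E\sum_i\|G_i\|_F^2\le C_K,\qquad\mathbb E\sum_i\big(e_i+\|\nabla\varphi(z_i)H-G_i\|_F^2\big)\to0.\tag{5}$$

To see this, make $i$ an additional tag. Under $\mathbb P_0$, $z_i$, $H$ and $V$ are independent. By Assumption 2, the variables $d\|G_i\|_F^2$ and $h=d\|\nabla\varphi(z_i)H-G_i\|_F^2$ have bounded moments of all orders, and $\mathbb E_0h\to0$. Hence $\mathbb E_0h^2\to0$. The Poincaré inequality bounds $de_i$ by the average of $h$ over $\xi_i$. Lemma A.1 now gives (5).

Define a surrogate law $\tilde{\mathbb P}$ by making two changes.

1. Draw each untagged label from $p(\cdot\mid x_i^\perp\cdot\theta)$. Then put $\tilde g_i=\ell(y_i,x_i^\perp\cdot\theta)$ and draw $\xi_i\sim\mathcal N(\tilde g_i\beta/\sqrt d,\mathrm{Id}_K)$.
2. Omit the remainders $r_i$ from the answers.

**Lemma A.3.** *For fixed $k$ and $K$, $\|\mathbb P-\tilde{\mathbb P}\|_{TV}\to0$.*

*Proof.* Let $\mathbb P'$ incorporate only the first change. Put $u=x_i^\perp\cdot\theta$ and $w=\beta/\sqrt d$, and let $\phi$ be the standard Gaussian density. The two conditional densities of $(y_i,\xi_i)$ are
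$$p(y\mid u+\xi\cdot w)\,\phi(\xi)\qquad\text{and}\qquad p(y\mid u)\,\phi(\xi-\ell(y,u)w).$$
Their square roots have the same value and gradient at $w=0$. By Taylor's theorem and Assumption 1, their squared Hellinger distance is at most $C_K(1+|u|+|w|)^C|w|^4$. The sum over $i$ has expectation $O(1/d)$, so $\|\mathbb P-\mathbb P'\|_{TV}\to0$.

Fix $L$, and let $\delta_d\to0$ slowly. Set all queries to zero from the first one that would push the accumulated $\sum_i\|G_i\|_F^2$ above $L$, or the accumulated $\sum_ie_i$ above $\delta_d$. Given the past answers, this rule does not involve $\xi=(\xi_i)_i$. By (5), it is triggered with $\mathbb P'$-probability at most $C_K/L+o(1)$. It therefore suffices to compare the stopped laws for fixed $L$.

Let $\mathbf G=[G_i]_i$, with rows $\mathbf G_t$. The conditional means of $V_t$ under the two laws differ by $\varrho_t=\sum_ir_{i,t}(\xi_i)$.

Let $\mathbb P^\circ$ be the stopped surrogate with $\xi$ an independent standard Gaussian and with the terms $\mathbf G_t\xi$ also omitted. Under $\mathbb P^\circ$, $\xi$ is independent of the queries. The remainders are then conditionally independent and centered, so $\mathbb E^\circ\sum_t\varrho_t^2\le\delta_d$. Moreover,
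$$2\,\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P^\circ)=\tilde{\mathbb E}\big[|\tilde g|^2|\beta|^2/d\big]+\tilde{\mathbb E}\sum_t(\mathbf G_t\xi)^2.$$

The first term is bounded. For the second, condition on $V_{\le t}$, $\theta$, $H$ and all data other than $\xi$. Then $\xi$ is Gaussian with covariance $(\mathrm{Id}+\sum_{s\le t}\mathbf G_s^\top\mathbf G_s)^{-1}$. Its mean $\hat\xi_t$ is a martingale with $|\hat\xi_0|^2=|\tilde g|^2|\beta|^2/d$ and
$$\tilde{\mathbb E}|\hat\xi_N-\hat\xi_0|^2=\tilde{\mathbb E}\operatorname{tr}F(\mathbf G^\top\mathbf G)\le L.$$
By Doob's inequality, the second term is at most $L(1+4\tilde{\mathbb E}|\hat\xi_N|^2)$, which is bounded.

Bounded divergence implies that events of vanishing $\mathbb P^\circ$-probability have vanishing $\tilde{\mathbb P}$-probability. Thus $\sum_t\varrho_t^2\to0$ in $\tilde{\mathbb P}$-probability. The log likelihood ratio $\sum_t\varrho_tB_t-\frac12\sum_t\varrho_t^2$ then also tends to zero in probability, which proves the lemma. ∎

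Let $\mathcal F_j$ be generated by $H$, $\theta^\perp$, the tagged records, all untagged $(x_i^\perp,y_i)$, and $V_{\le\tau_j}$. Let $A_j=\mathbf G^\top\mathbf G$, using only the rows up to $\tau_j$, and let $\Gamma=\tilde g\otimes\mathrm{Id}_K/\sqrt d$.

Under $\tilde{\mathbb P}$, we have $\xi\sim\mathcal N(\Gamma\beta,\mathrm{Id})$ given $\beta$, and the likelihood of the answers is Gaussian in $\xi$. Integrating out $\xi$ shows that the density of $\beta$ given $\mathcal F_j$ is proportional to
$$\mathcal N(\beta;\bar\beta_j,\Sigma_j)\prod_{\text{tagged }a}p(y_a\mid x_a^\top H\beta/\sqrt d),\qquad\Sigma_j=\big(\mathrm{Id}+\Gamma^\top F(A_j)\Gamma\big)^{-1},\tag{6}$$
for an $\mathcal F_j$-measurable vector $\bar\beta_j$. Put $R_j=(\Sigma_j)_{11}$. This is nonincreasing in $j$ and lies between $1/(1+|\tilde g|^2/d)$ and $1$.

### A.4 The posterior covariance

**Lemma A.4.** *Fix $k$ and $\varepsilon'>0$. There is a bounded sequence $K=K_d$ such that, for large $d$, the following holds for all $j$ with probability at least $1-\varepsilon'$. The leading $k\times k$ block of $\Sigma_j$ is within $\varepsilon'$ of $R_j\mathrm{Id}$, and*
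$$1/R_j-1\le\hat I_j+\Delta+\varepsilon'.$$

*Proof.* Define $\Sigma_j^*$ by (6), replacing $G_i$ with $\nabla\varphi(z_i)H$ and $\tilde g_i$ with $\mathbf g_i$. By (5) and Assumption 1, $\Sigma_j-\Sigma_j^*\to0$ in probability for bounded $K$.

Work under $\mathbb P_0$. There $H$ is uniform and independent of $\theta$, $V$ and the untagged data. Write $D_i=D_{\le j}(z_i)$ and $C_j=d^{-1}\sum_iD_iD_i^\top$, so that $\operatorname{tr}C_j\le C$. Let $\Pi'$ project onto the eigenvectors of $C_j$ with eigenvalue above $\delta$. Let $\mathsf n(\delta)$ be its expected rank, summed over $j$. Put
$$T_{il}=D_i^\top(\mathrm{Id}-\Pi')D_l,\qquad A'=(H^\top T_{il}H)_{il},\qquad\mathsf K'=(\operatorname{tr}T_{il}/d)_{il}.$$

The matrix $A'$ differs from the Gram matrix defining $\Sigma_j^*$ by a matrix of rank at most $Jm+\operatorname{rank}\Pi'$. Replacing that Gram matrix by $A'$ changes $\Sigma_j^*$ by a matrix of at most this rank and of operator norm at most $1$.

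For a uniform frame,
$$\mathbb E\|H^\top TH-(\operatorname{tr}T/d)\mathrm{Id}\|_F^2\le CK^2\|T\|_F^2/d^2.$$
Also $d^{-2}\sum_{il}\|T_{il}\|_F^2=\|(\mathrm{Id}-\Pi')C_j\|_F^2\le C\delta$. So the conditional mean of $\|A'-\mathsf K'\otimes\mathrm{Id}\|_F^2$ is at most $CK^2\delta$.

Substituting $\mathsf K'\otimes\mathrm{Id}$ for the Gram matrix gives the covariance $R_j^*\mathrm{Id}$, where $1/R_j^*=1+\mathbf g^\top F(\mathsf K')\mathbf g/d$. Consequently
$$K^{-1}\,\mathbb E_0\|\Sigma_j^*-R_j^*\mathrm{Id}\|_F^2\le C\Big(\frac{1+\mathsf n(\delta)}K+K\delta\Big),\tag{7}$$
with $C$ independent of $K$ and $\delta$.

The trace bound gives $\sum_{r\ge1}2^{-r}\mathsf n(2^{-r})\le C$. So for every integer $L$, some $\delta=2^{-r}$ with $L<r\le2L$ has $\delta\,\mathsf n(\delta)\le C/L$. Take $K=\lceil1/(\delta\sqrt L)\rceil$. Then (7) is at most $C/\sqrt L$.

The columns of $H$ are exchangeable, so the same bound holds for the expected squared norm of each row of $\Sigma_j^*-R_j^*\mathrm{Id}$. The constant in Lemma A.1 does not depend on $K$. Hence, for large $L$, the first $\max(k,1)$ rows are as small as required with high $\mathbb P$-probability.

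Finally, $\mathsf K'\preceq\mathsf K_j$ on the untagged indices, and deleting $k$ records changes $\hat I_j$ by $o_P(1)$. Thus $1/R_j^*-1\le\hat I_j+\Delta+o_P(1)$. Since $R_j^*\ge1/(1+\gamma)$, the lemma follows. ∎

### A.5 Extracting a plan

**Lemma A.5.** *$\mathbb P(\mathcal E,\ \hat I_J\ge S_{2\varepsilon}+\varepsilon)\to0$.*

*Proof.* Suppose the probability is at least $c>0$ along a subsequence. This event does not involve the tags or $K$.

*Step 1: the tagged indices are nearly conditionally independent.* Number the tags $a=1,\dots,k$. The vector $\mathbf X=(X_a)_a$ equals $T\beta_{\le k}$, where the matrix $T$ is determined by the tagged features and $T\to\mathrm{Id}$ in probability. By (6), under $\tilde{\mathbb P}$ its density given $\mathcal F_j$ is proportional to
$$\mathcal N(\mathbf X;U_j,\Xi_j)\prod_ap(y_a\mid X_a).$$
Here $U_j=T(\bar\beta_j)_{\le k}$ and $\Xi_j=T(\Sigma_j)_{\le k,\le k}T^\top$.

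Integration by parts gives $U_j=\tilde{\mathbb E}[\mathbf X-\Xi_j(\ell(y_a,X_a))_a\mid\mathcal F_j]$. Hence $\tilde{\mathbb E}[|U_j|^2;\|T\|_{\rm op}\le2]\le Ck$, uniformly in $K$.

The normalized density is continuous in total variation as a function of $(y,U_j,\Xi_j)$. Apply Lemma A.4 with $\varepsilon'\le1/k$ small enough, and take $d$ large. Outside an event of probability $c/4$, each of the $J$ conditional laws is then within $1/k$ of the product of the laws
$$\Upsilon(du\mid y_a,U_{ja},R_j)\ \propto\ p(y_a\mid u)\,e^{-(u-U_{ja})^2/(2R_j)}\,du.$$

*Step 2: passing to a limit law.* Let $\pi_k$ be the empirical law of the $k$ tuples $(X_a,y_a,(U_{ja},\Psi_j(z_a))_{j\le J})$. For each $j$, fix a dense sequence of compactly supported continuous test functions of $(X,Y,U_{\le j},\Psi_{\le j})$, bounded by $1$. All these variables except $X$ are $\mathcal F_j$-measurable.

Use Lemmas A.3 and A.4, Step 1, and the inequalities of Markov and Chebyshev. For each large $k$, they give a $d\ge k$ and an outcome with all of the following properties.

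- The event $\mathcal E$ holds, $\hat I_J\ge S_{2\varepsilon}+\varepsilon$, and $1/R_j-1\le\hat I_{j-1}+2\varepsilon+1/k$.
- The quantity $\gamma$ and the $\pi_k$-means of $U_j^2$ and $\ell(Y,X)^2$ are bounded independently of $k$.
- The moments $b_J,M_J$ of $\pi_k$ are within $o_k(1)$ of the empirical moments of all $n$ records.
- The $(X,Y)$-marginal of $\pi_k$ is within $o_k(1)$ of the scalar model in bounded-Lipschitz distance.
- For each of the first $\sqrt k$ test functions, integrating out $X$ against $\Upsilon(\cdot\mid Y,U_j,R_j)$ changes its $\pi_k$-mean by at most $k^{-1/8}$.

Pass to a subsequence along which $\pi_k\to\pi$ weakly and each $R_j$ converges. The moments converge by uniform integrability. Under $\pi$, the pair $(X,Y)$ follows the scalar model and $\sum_j|\Psi_j|^2\le\mu^2$. With $s_j=1/R_j-1$,
$$s_j\le I_{j-1}+2\varepsilon,\qquad I_J\ge S_{2\varepsilon}+\varepsilon.\tag{8}$$
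Moreover, $X$ has law $\Upsilon(\cdot\mid Y,U_j,R_j)$ given $\mathcal H_j=\sigma(Y,U_{\le j},\Psi_{\le j})$.

*Step 3: the limit is a plan.* Let $d\pi_0=d\pi/p(Y\mid X)$, which is a probability measure. Under $\pi_0$, the variable $X-U_j$ is $\mathcal N(0,R_j)$ and independent of $\mathcal H_j$. This includes $j=0$, with $U_0=0$ and $R_0=1$.

Write $X-U_j=(X-U_{j+1})+(U_{j+1}-U_j)$ and divide conditional characteristic functions. This shows that $U_{j+1}-U_j$ is $\mathcal N(0,R_j-R_{j+1})$ and independent of $\mathcal H_j$.

We can therefore realize $\pi_0$ by taking $Y\sim\nu$ independent of $(X,W)$, setting $U_j=W_{s_j}/(1+s_j)$, and using the seed to draw $\Psi_j$ from its conditional law given $(Y,U_{\le j},\Psi_{<j})$. Reweighting by $p(Y\mid X)$ realizes $\pi$ as a plan. By (8), this plan is $2\varepsilon$-feasible and has value above $S_{2\varepsilon}$, a contradiction. ∎

**Proof of Theorem 3.1(a).** Take $k=0$, so that $H$ is independent of $(\theta,\hat\theta)$. With $\hat\beta=\sqrt d\,H^\top\hat\theta$, the risk equals $\mathbb E(\hat\beta_1-\beta_1)^2$.

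Under $\tilde{\mathbb P}$, $\beta_1$ given $\mathcal F_J$ is Gaussian with variance $R_J\le1$. Let $Z\sim\mathcal N(0,1)$. Lemma A.3 and Anderson's inequality give, for every $L$,
$$\mathbb E|\hat\theta-\theta|^2\ge\mathbb E[R_J]\;\mathbb E\min(Z^2,L)-o(1).$$
By (4) and Lemmas A.4 and A.5, for large $d$ we have $1/R_J\le1+S_{2\varepsilon}+3\varepsilon$ with probability at least $1-3\varepsilon$. Let $d\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. ∎

### A.6 Proof of Theorem 3.1(b)

*Smoothing the plan.* Take a $0$-feasible plan with $I_J$ close to $S$. Each $\Psi_j$ is an $L^2$-limit of bounded continuous functions of $Y$, $\omega$ and finitely many $W_r$ with $0<r<s_j$. Restore the budget by projecting each vector in turn onto the ball allowed by the remaining budget. This map is continuous and fixes the original plan.

Choose the approximations in the order $j=J,\dots,1$. Make each accurate enough that the times already selected for every later round $l$ stay strictly below the new $I_{l-1}$. Then mollify jointly in all arguments, which preserves the budget by convexity. Finally, shrink the plan slightly so that $\sum_j|\psi_j|^2\le\mu^2/(1+\delta)$ everywhere. The strict inequalities persist, and $I_J$ stays close to $S$.

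In Algorithm 1, multiply each query by a smooth cutoff of $|x|^2/d$ with values in $[0,1]$, equal to $1$ on $[0,1+\delta/2]$ and to $0$ beyond $1+\delta$. Stop and return $0$ if some $|v_r|$ exceeds $C\sqrt d$, for a large constant $C$. The resulting method has budget $\mu$ and runs in time $O(nd)$. It is regular by the example after Assumption 2. The analysis below shows that neither safeguard is active, with probability tending to one.

*State evolution.* We use the following theorem (Bayati and Montanari, 2011; Javanmard and Montanari, 2013; see Montanari and Wu, 2022, for the form with memory).

Let $\tilde A$ be an $n\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries. Let its rows and columns carry side information, independent of $\tilde A$, whose empirical laws converge along with all moments. Let $\boldsymbol\Psi_j$ be a Lipschitz row-wise function of the row information and $h_{<j}$. Let $\bar v_j$ be such a function of the column information and $u_{\le j}$. Define
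$$u_j=\tilde A^\top\boldsymbol\Psi_j-\kappa\sum_{l<j}\bar v_l\,\mathbb E[\partial_{h_l}\boldsymbol\Psi_j]^\top,\qquad h_j=\tilde A\bar v_j-\sum_{l\le j}\boldsymbol\Psi_l\,\mathbb E[\partial_{u_l}\bar v_j]^\top.$$
Then the empirical laws of the rows of $u$ and of $h$, jointly with the side information, converge in probability in Wasserstein-2 distance. The limits of $u$ and $h$ are centered Gaussians independent of the side information, with covariances $\kappa\mathbb E[\boldsymbol\Psi_j\boldsymbol\Psi_l^\top]$ and $\mathbb E[\bar v_j\bar v_l^\top]$ respectively. All expectations refer to these limits.

*Application.* Let $A$ have rows $x_i/\sqrt d$, and put $\vartheta=\sqrt d\,\theta$ and $\mathbf X=A\vartheta$. We may write
$$A=\mathbf X\vartheta^\top/|\vartheta|^2+\tilde A\,(\mathrm{Id}-\vartheta\vartheta^\top/|\vartheta|^2),$$
with $\tilde A$ independent of $(\vartheta,\mathbf X,y)$. Group the times $r$ by round, and apply the theorem with
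$$\boldsymbol\Psi_j=\psi_j\big(y,\omega,(r\mathbf X+h_r)_r\big),\qquad\bar v_r=\sum_l(u_l+B_l)c_{rl}+\zeta_r.$$

Suppose inductively that $\boldsymbol\Psi_{\le j}$ has the plan's law in the limit. Then $(u_l+B_l)_{l\le j}$ has covariance $\mathrm{Id}+\kappa M_j$. By (2), $\bar v_{I_l}$ and $\bar v_{I_j}$ have covariance $I_l$ for $l\le j$. So $\bar v_r$, and hence $h_r$, has Brownian covariance for $r\le I_j$. This gives the plan's law in round $j+1$.

The limits of $u$ and $\bar v$ are independent of $\vartheta$. Therefore
$$A(r\vartheta+\bar v_r)=r\mathbf X+\tilde A\bar v_r+o_P(\sqrt d),\qquad A^\top\boldsymbol\Psi_j=\kappa\vartheta\,\mathbb E[X\Psi_j]^\top+\tilde A^\top\boldsymbol\Psi_j+o_P(\sqrt d).$$
Gaussian integration by parts gives $\mathbb E[X\Psi_j]=\mathbb E[g\Psi_j]+\sum_rr\,\mathbb E[\partial_r\psi_j]$.

Since $\|A\|_{\rm op}=O_P(1)$ and the maps are Lipschitz, induction shows that the iterates of Algorithm 1 satisfy, up to errors $o_P(\sqrt d)$,
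$$Z_j=\kappa\vartheta\,\mathbb E[g\Psi_j]^\top+u_j+B_j,\qquad v_r=r\vartheta+\bar v_r,\qquad w_r=r\mathbf X+h_r.$$
Hence $|\hat\theta-\theta|^2\to1/(1+I_J)$ in probability. The output is bounded, so the expectation converges too. ∎

### A.7 Proof of Theorem 3.1(c)

For a plan, let $\mathcal A_j$ be the operator $h\mapsto\kappa\,\Psi_{\le j}\cdot\mathbb E[h\Psi_{\le j}]$ on $L^2$. Then $I_j=\kappa\langle g,F(\mathcal A_j)g\rangle$, and $g$ may be replaced by $g_s$ for any $s\ge s_j$. Consequently
$$I_j\le\kappa f(s_j),\qquad0\le I_j-I_{j-1}\le\kappa^2f(s_j)\,\mathbb E|\Psi_j|^2.\tag{9}$$
The filtering equation gives $f(s)=f(0)+\int_0^s\mathbb E[\operatorname{Cov}(g,X\mid\mathcal G_r)^2]\,dr$. Since $g$ and $X$ have fourth moments, $f$ is nondecreasing and Lipschitz.

*Case $f(0)=0$.* Here $f(s)\le Cs$. For an $\varepsilon$-feasible plan, (9) gives
$$I_j+\varepsilon\le(I_{j-1}+\varepsilon)(1+C\kappa^2\mathbb E|\Psi_j|^2).$$
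Thus $S_\varepsilon\le\varepsilon e^{C\kappa^2\mu^2}$, and $S_+=S=0$.

*Case $f(0)>0$.* Let $\kappa'>\kappa$. Use the seed to select a pilot group with probability $1-\kappa/\kappa'$. This group plays $\mu\operatorname{sign}(g_0)$ in a preliminary round and zero afterwards. The other records skip that round and then follow an $\varepsilon$-feasible plan for $\kappa$.

The moment matrix is block diagonal. So the information at ratio $\kappa'$ is $\varepsilon_0+I_j$, where $\varepsilon_0>0$ does not depend on the plan. If $\varepsilon\le\varepsilon_0$, the new plan is $0$-feasible. Hence $S(\kappa)\le S_+(\kappa)\le S(\kappa')$. It follows that $S_+=S$ at every continuity point of the monotone function $S(\cdot,\mu)$.

*Least squares.* Here
$$f(s)=\frac1{\sigma^2+1/(1+s)},\qquad g_s=f(s)\Big(Y-\frac{W_s}{1+s}\Big).$$
The function $f$ is concave and $1$-Lipschitz. The process $g_s$ is a continuous Gaussian martingale, so $g_s=Z_{f(s)}$ and $g=Z_{1/\sigma^2}$ for a standard Brownian motion $Z$. Its path before time $f(0)$ can be generated from an additional seed. The formula for $g_s$ shows that $\mathcal G_s$ is generated by $\omega$ and $(g_r)_{r\le s}$.

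Fix $\lambda\in(0,1)$ and $\varepsilon\le(1-\lambda)f(0)$. Apply the functions of an $\varepsilon$-feasible plan to $\lambda^{-1/2}Z_{\lambda t}$ in place of $Z_t$. This preserves $M_j$ and multiplies $b_j$ by $\sqrt\lambda$, so the information becomes $\lambda I_j$. Round $j$ now uses $Z$ only up to time
$$\lambda f(s_j)\le\lambda f(I_{j-1})+(1-\lambda)f(0)\le f(\lambda I_{j-1}).$$
The new plan is therefore $0$-feasible. Thus $S\ge\lambda S_+$, and we let $\lambda\to1$. ∎

## B Proofs for Section 4.1

**Proof of Corollary 4.1.** (a) For a $0$-feasible plan, (9) and the monotonicity of $f$ give $\int_0^{I_J}ds/f(s)\le\kappa^2\mu^2$. The integral equals $\sigma^2I_J+\log(1+I_J)$, which proves the upper bound.

For the lower bound, let $c$ denote its left side. Take
$$\Psi_j=\mu J^{-1/2}\operatorname{sign}(g_{s_j}),\qquad s_1=0,\qquad s_{j+1}=s_j+cf(s_j)/J.$$
Since $M_j\preceq\mu^2\mathrm{Id}$ and $(\mathbb E|g_s|)^2=2f(s)/\pi$, we have $I_j\ge s_{j+1}$. So the plan is $0$-feasible. Letting $J\to\infty$ gives $\int_0^Sds/f(s)\ge c$.

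(b) Integration by parts gives $g_0=\mathbb E[X\mid Y]=0$. The first case of Section A.7 then gives $S_+=0$.

(c) Induction using (9) gives $S\le s_*$. Let $S_\infty=\sup_\mu S$. To a $0$-feasible plan, append a large multiple of a bounded approximation of $g_{I_J}$. For a large enough budget, this raises the information to at least $\kappa f(I_J)$ minus an arbitrarily small error. Hence $S_\infty\ge\kappa f(S_\infty)$, so $S_\infty\ge s_*$. ∎

## C Proofs for Section 4.2

**Proof of Theorem 4.2.** Let $\mathrm{LR}$ be the likelihood ratio of $(1-q)\mathcal N(0,1)+q\mathcal N(1/\sigma_0,1)$ against $\mathcal N(0,1)$. The accountant charges at least $(\alpha-1)^{-1}\log\mathbb E\,\mathrm{LR}^\alpha$ per step. For independent Bernoulli$(q)$ variables $\iota_1,\dots,\iota_\alpha$, Jensen's inequality gives
$$\mathbb E\,\mathrm{LR}^\alpha=\mathbb E\exp\Big(\sum_{a<b}\iota_a\iota_b/\sigma_0^2\Big)\ge\exp\big(\alpha(\alpha-1)q^2/(2\sigma_0^2)\big).$$
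This proves the first claim.

For the risk bound, include all masks in every $\mathcal F_j$. Given the masks, the method is regular with budget $\sqrt J/\sigma_0$. Use its $J$ steps as the blocks, without splitting queries. Apply Lemma A.2 to $\varphi_j^\circ$ to obtain $\Psi_j^\circ$, and put $\Psi_j(z_i)=\iota_{ij}\Psi_j^\circ(z_i)$. Replace $\mathcal E$ by $\{\Delta\le\varepsilon\}$. Then (4) holds for small $\eta$, and Lemmas A.1, A.3 and A.4 apply unchanged.

In the proof of Lemma A.5, add the masks and the $\Psi_j^\circ$ to the tuples. The function $\Psi_{j+1}^\circ$ is $\mathcal F_j$-measurable. So for every $j\ge0$, we may include it and all masks in $\mathcal H_j$. Step 3 then realizes the limit law with the masks as part of the seed, and with $\Psi_j^\circ$ a function of $Y$, $U_{<j}$ and the seed. The first inequality in (8) becomes $s_j\le I_j+\varepsilon$.

Under $\mathbb P$, the masks of step $j$ are independent of the tagged values of $(Y,U_{<j},\Psi_j^\circ)$. Adding the corresponding law of large numbers to Step 2 makes $\iota_j$ a Bernoulli$(q)$ variable independent of this triple under $\pi$. Therefore
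$$\bar\Psi_j:=\mathbb E[\iota_j\Psi_j^\circ\mid X,Y,U_{\le J}]=q\,\mathbb E[\Psi_j^\circ\mid Y,U_{<j}],\qquad|\bar\Psi_j|\le q/\sigma_0.$$

Replacing $\Psi$ by $\bar\Psi$ preserves $b_j$ and decreases $M_j$ in the semidefinite order, so it does not decrease $I_j$. The vector $\bar\Psi_j$ uses $W$ only up to time $s_{j-1}\le I_{j-1}+\varepsilon$, where $s_0=0$. Thus $\bar\Psi$ is an $\varepsilon$-feasible plan with budget $q\sqrt J/\sigma_0$. Lemma A.5 holds with this budget, and the proof of Theorem 3.1(a) gives the risk bound. ∎
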